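# Minimax group inference for the high-dimensional single index model with heavy-tailed and contaminated predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Shi, Guo and Zou proved an honest Gumbel limit for a rank-based group test in the sparse single index model. Their theorem needs sub-Gaussian predictors, a sparse precision matrix and uncontaminated data. We construct a statistic with the same limit when the predictors have only $q>2$ moments, the precision matrix may be dense, and a fraction $\varepsilon$ of the observations is corrupted in both response and predictors. We also determine the best possible power. With sample size $n$, dimension $p$, sparsity $s$ and group size $p_0$, the minimax separation rate is
$$\sqrt{\frac{\log (2p_0)}{n}}+\Big(\frac{s\log p}{n}\Big)^{\min\{1,\,3/2-2/q\}}+\varepsilon^{1-1/q},$$
provided that $p-p_0\ge s^2p^\nu$ for some $\nu>0$. Four moments are therefore necessary and sufficient to reach sparsity $\sqrt n$, up to logarithms. For $q<4$ the critical sparsity is $n^{(2q-4)/(3q-4)}$.

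## 1 Introduction

Inference for sparse regression usually proceeds by correcting the bias of a penalized estimator [25, 19, 11]. Maxima of the corrected estimators give tests for large groups of coefficients [26]. In the Gaussian linear model the limits of this approach are well understood. The minimax rate for one coefficient is $n^{-1/2}+s\log p/n$ [5], and general linear functionals are treated in [22].

The single index model (SIM) replaces linearity by
$$Y\perp X\mid X^\top\beta,\qquad X\in\mathbb R^p, \tag{1.1}$$
and leaves the link and the noise unspecified. For a given set $\mathcal G$ of $p_0$ indices, the group testing problem is
$$\mathbb H_{0,\mathcal G}:\beta_{\mathcal G}=0\quad\text{versus}\quad\mathbb H_{1,\mathcal G}:\beta_{\mathcal G}\ne0. \tag{1.2}$$

Under the linearity condition of Li and Duan [13], regressing a transformed response on $X$ gives a multiple of $\beta$. This fact is used for inference in [7, 8], and latent factors are added in [18]. The closest work to ours is that of Yang, Shi, Guo and Zou [23]. Their Theorem 3.2 gives a Gumbel limit for a rank-based maximum statistic, uniformly over the null. It assumes that:

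- the predictors are sub-Gaussian and $\log^7(np_0)=o(n)$;
- $\beta$ and every column of the precision matrix have sparsity $o\{\sqrt n/(\log p\log p_0)\}$;
- the correlation matrix of the scores is well conditioned.

The authors note that they give no quantitative bounds on robustness.

Two obstacles prevent a direct extension. First, the residual in the transformed regression is only uncorrelated with $X$. The method of [11] for dense precision matrices then does not apply, a difficulty raised in [7]. Work on misspecified regression uses exact or approximate sparsity of the precision matrix [4, 3]. Second, ranks give no protection against outlying predictors. Robust sparse *estimation* is well developed [2, 12, 27], as are robust maximum statistics for *means* [14, 16]. For the linear model, the debiased Lasso has been analysed under more than four moments [20]. We know of no result that determines the cost of heavy tails or contamination in (1.2).

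This paper makes three contributions.

- **Null distribution.** Theorem 3.2 gives the honest Gumbel limit under $q>2$ moments and contamination, with no sparsity of the precision matrix and no condition on the score correlations. For $q\ge4$ and large groups it allows $s=o(\sqrt{n\log p_0}/\log p)$.
- **Minimax rate.** Theorems 3.1 and 3.4 establish the rate in the abstract up to constants, including its change of exponent at four moments.
- **Sharp constant.** When $q\geq 4$ and the precision matrix is sparse, the test detects standardized signals of size $\sqrt{(2+\delta)\log p_0/n}$ for every $\delta>0$. No test does so with $2-\delta$ (Theorems 3.3 and 3.4).

**Notation.** Put
$$\ell=\log(2p_0),\qquad \eta=\frac{s\log p}{n},\qquad \gamma=\min\Big\{1,\frac32-\frac2q\Big\},\qquad R=\eta^\gamma+\varepsilon^{1-1/q},\qquad \rho=\sqrt{\ell/n}+R,$$
where $p\ge2$ and $s\ge1$. Let $[x]_L$ be $x$ clipped to $[-L,L]$. The map $\mathcal H_k$ keeps the $k$ entries of a vector that are largest in absolute value and sets the rest to zero. Write $\|x\|_{(k)}=\|\mathcal H_kx\|_2$. For a matrix, $\|\cdot\|_{(k)}$ is the maximum of this norm over the columns. The $p\times p_0$ matrix $I_{\mathcal G}$ has columns $e_j$, $j\in\mathcal G$.

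## 2 Group inference based on a bounded score

Fix $q>2$ and $K\ge1$. Let $\mathcal P$ be the set of laws $P$ of $(X,Y)$ that satisfy the following assumptions.

**Assumption 2.1.** Model (1.1) holds for some $\beta$ with $\|\beta\|_0\le s$, and $E(X\mid X^\top\beta)$ is linear in $X^\top\beta$.

**Assumption 2.2.** $EX=0$, $\Sigma=EXX^\top\succeq K^{-2}I$, and $\|v^\top X\|_{L_q}\le K\|v\|_2$ for all $v$.

The data are $n$ independent draws from a law $Q$ with $\mathrm{TV}(Q,P)\le\varepsilon$. This includes Huber's model $Q=(1-\varepsilon)P+\varepsilon P'$ with arbitrary $P'$. For $\mathcal A\subset\mathcal P$, let $\mathcal A^\varepsilon$ be the set of such $Q$ with $P\in\mathcal A$. Expectations refer to $P$ unless stated otherwise.

For a bounded function $h$ put $\beta(h)=\Sigma^{-1}E\{Xh(Y)\}$. As in [23], the signal is measured by $\beta_h=\beta(F-1/2)$, where $F$ is the distribution function of $Y$. Let $\mathcal P_0$ consist of the laws in $\mathcal P$ for which Assumption 2.1 holds with $\beta_{\mathcal G}=0$, and let
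$$\mathcal P_1(r)=\{P\in\mathcal P:\max_{j\in\mathcal G}|\beta_{hj}|\ge r\}.$$

The least squares score has only $q/2$ moments, so we use a bounded residual. Fix $\tau\ge2K^2(2K^4)^{1/(q-2)}$, so that $\omega=K^4(2K^2/\tau)^{q-2}\le1/2$. Define
$$\phi(u)=\int_0^u\min\{1,(\tau+1-|w|)_+\}\,dw,\qquad H(b)=E\{\phi'(X^\top b)XX^\top\}.$$
The next result is a quantitative form of the theorem of Li and Duan [13].

**Proposition 2.1.** *Let $P\in\mathcal P$.*

1. *If $\|b\|_2\le2K$, then $(1-\omega)\Sigma\preceq H(b)\preceq\Sigma$.*
2. *The vector $\beta(h)$ is a multiple of $\beta$, and $\|\beta(h)\|_2\le K\|h\|_\infty$.*
3. *If $\|h\|_\infty\le1/2$, there is $c^*\in[1,(1-\omega)^{-1}]$ such that $b^*=c^*\beta(h)$ satisfies $E[X\{h(Y)-\phi(X^\top b^*)\}]=0$.*

We estimate expectations on separate batches of data. A batch of level $i$ consists of $n_i=\lfloor n/(8\tau i^2)\rfloor$ observations not used before. Given a function $f(X,Y)$ and a number $\bar f$, Lemma A.2 computes from such a batch a robust average $\hat E_i[Xf]$. With probability at least $1-p^{-6i}$,
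$$\|\hat E_i[Xf]-E[Xf]\|_{(2k)}\le C_0i^3\bar f\times\begin{cases}a&\text{if }\|f\|_\infty\le\bar f,\\ d&\text{if }\|f\|_{L_q}\le\bar f.\end{cases} \tag{2.1}$$
Here $k=(s+1)(1+\lceil16K^8\rceil)$ and
$$a=\sqrt\eta+\varepsilon^{1-1/q},\qquad d=\sqrt\eta+(\eta+\varepsilon)^{1-2/q}. \tag{2.2}$$
One of the three constructions in Lemma A.2 has $a=d=\sqrt\eta+\sqrt\varepsilon$ instead. All our results hold for each construction. Put
$$\theta=1-\frac1{4K^4},\qquad T=\Big\lceil\frac{\log a}{\log\theta}\Big\rceil,\qquad \|B\|_*=\max\Big\{\frac{\|B\|_{\rm op}}\tau,\ \max_j\|B_{\cdot j}\|_2\Big\}.$$

**Algorithm 1: Group inference based on a bounded score**

Each iteration uses a new batch, shared by all $j\in\mathcal G$.

1. Let $\hat F$ be the empirical distribution function of $Y$ on a batch of level 1, and put $\hat h=\hat F-1/2$.
2. Start from $b=0$. For $i=T,\dots,1$, update
$$b\leftarrow\mathcal H_k\big(b+K^{-2}\hat E_i[X\{\hat h(Y)-\phi(X^\top b)\}]\big).$$
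Call the result $\hat b$ and write $H=H(\hat b)$.
3. Start from $x_j=0$ for $j\in\mathcal G$. For $i=T,\dots,1$, update
$$x_j\leftarrow\mathcal H_k\big(x_j+K^{-2}\{e_j-\hat E_i[XX^\top x_j]\}\big).$$
Let $D_0$ minimize $\max_j\|D_{\cdot j}-x_j\|_2$ subject to $\|D\|_{\rm op}\le K^2$.
4. Put $A_1=I_{\mathcal G}-HD_0$. For $i=1,\dots,T$, estimate the columns of $A_i$ by (2.1). Call the estimate $\hat A_i$ and the largest of the error bounds $r_i$. Let
$$B_i\in\arg\min\{\|B\|_*:\|B-\hat A_i\|_{(2k)}\le r_i\},\qquad A_{i+1}=B_i-K^{-2}HB_i.$$
Let $\hat m_j$ be the columns of $\hat D=D_0+K^{-2}\sum_{i=1}^TB_i$.
5. Attach an independent random sign $\zeta$ to each of the remaining $N\ge(1-1/\tau)n$ observations. Put
$$\psi_j=(\hat m_j^\top X)\{\hat h(Y)-\phi(X^\top\hat b)+\zeta/\tau\},\qquad L=(\ell/n+\varepsilon)^{-1/q}.$$
Let $\bar\psi_j$ and $\hat\sigma_j^2$ be the empirical mean and variance of $[\psi_j]_L$. Output
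$$\tilde\beta_j=\hat b_j+\bar\psi_j,\qquad \widetilde T_j=\sqrt N\,\tilde\beta_j/\hat\sigma_j,\qquad M_{n,\mathcal G}=\max_{j\in\mathcal G}\widetilde T_j^2.$$

Step 2 uses the first case of (2.1), with $\bar f=\tau+1$. In Steps 3 and 4, $|f|\le|X^\top v|$ for a known $v$, and we use the second case with $\bar f=K\|v\|_2$.

Steps 2 and 3 are iterative hard thresholding with robust gradients [10, 12]. Step 4 is a Neumann series for $H^{-1}I_{\mathcal G}$ with fresh data for each term, a device used in optimization [1]. We shrink each term within its confidence set. This keeps the series summable without sparsity and bounds $\|\hat D\|_{\rm op}$. The operator norm bound and the small noise $\zeta/\tau$ replace the correlation assumptions of [23].

**Remark 2.1.** Algorithm 1 runs in polynomial time if $\varepsilon\le\log p/n$, or if $q\ge8$ and $\varepsilon\le\sqrt{\log p/n}$. For $q\ge8$ this covers the whole range of Theorems 3.2 and 3.3. In the other cases our construction of (2.1) takes time exponential in $s$.

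## 3 Theoretical properties

The numbers $q,K,\tau$ are fixed. In limit statements, $p,p_0,s,\varepsilon$ may depend on $n$.

### 3.1 Estimation error bound

**Theorem 3.1.** *There is $c_0>0$ such that the following holds whenever $\eta+\varepsilon\le c_0$. For each $\alpha\in(0,1)$ there is $C_\alpha$ such that, for all $P\in\mathcal P$ and all $Q$ with $\mathrm{TV}(Q,P)\le\varepsilon$,*
$$\max_{j\in\mathcal G}|\tilde\beta_j-c^*\beta_{hj}|\le C_\alpha\rho$$
*with probability at least $1-\alpha-1/p$, for a random $c^*\in[1,2]$. The constants depend only on $q,K,\tau$ and, for $C_\alpha$, on $\alpha$.*

Consider the test that rejects when $\max_j|\tilde\beta_j|>C_\alpha\rho$. Its two error probabilities are at most $\alpha+1/p$ over $\mathcal P_0^\varepsilon$ and $\mathcal P_1(3C_\alpha\rho)^\varepsilon$.

### 3.2 Asymptotic null distribution

**Theorem 3.2.** *Suppose that $p_0\to\infty$, $\ell=o(n^{(q-2)/(3q-2)})$ and $\varepsilon^{1-1/q}=o(1/\sqrt{n\ell})$. Suppose also that either*

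1. *$\eta^\gamma=o(1/\sqrt{n\ell})$, or*
2. *$\eta^\gamma=o(\sqrt{\ell/n})$ and $p_0\ge n^{1/2+\nu}$ for a fixed $\nu>0$.*

*Then, for every $t\in\mathbb R$,*
$$\sup_{Q\in\mathcal P_0^\varepsilon}\Big|\Pr{}_Q\big(M_{n,\mathcal G}-2\log p_0+\log\log p_0\le t\big)-\exp\big(-\pi^{-1/2}e^{-t/2}\big)\Big|\to0.$$

The Gumbel critical value of [23] therefore gives an honest test. Already for $q=4$, the dimension condition is $\log p_0=o(n^{1/5})$, against $n^{1/7}$ in [23]. The permitted sparsity of $\beta$ is then larger by a factor $\ell^{1/2}$ in case 1 and $\ell^{3/2}$ in case 2.

Assumption 2.2 bounds moments in every direction. Assumption A.1 of [23] lists sub-Gaussian bounds only in certain directions, although the proof there invokes a restricted convexity result for sub-Gaussian rows.

### 3.3 Power analysis

For $q\ge4$ put
$$\sigma_j^2=E\big[(e_j^\top\Sigma^{-1}X)^2\{F(Y)-1/2-X^\top\beta_h\}^2\big].$$
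Fix $\underline\sigma\in(0,1/4]$. Let $\mathcal P_1^*(c)$ consist of the $P\in\mathcal P$ with
$$\max_{j\in\mathcal G}\|\Sigma^{-1}e_j\|_0\le s+1\qquad\text{and}\qquad\max_{j\in\mathcal G}\frac{|\beta_{hj}|}{\sigma_j\vee\underline\sigma}\ge\sqrt{\frac{c\log p_0}n}.$$
When $\beta_j=0$, $\sigma_j$ equals the standard deviation written $\sigma_j/\delta_j$ in [23].

**Theorem 3.3.** *Suppose that $p_0\to\infty$, $\ell=o(n)$ and $R=o(\sqrt{\ell/n})$. Fix $\delta\in(0,1)$. The probability that $M_{n,\mathcal G}\ge(2+\delta/2)\log p_0$ tends*

1. *to 0, uniformly over $\mathcal P_0^\varepsilon$;*
2. *to 1, uniformly over $\mathcal P_1(C_1\sqrt{\ell/n})^\varepsilon$, for a constant $C_1=C_1(q,K,\tau)$;*
3. *to 1, uniformly over $\mathcal P_1^*(2+\delta)^\varepsilon$, if $q\ge4$ and $\tau\ge\tau_1(q,K,\delta,\underline\sigma)$.*

The Gumbel critical value is eventually below this threshold, so parts 2 and 3 also hold for the Gumbel test. Theorem 3.3 of [23] asserts power for some positive $\delta$. Part 3 gives it for every $\delta$.

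For $\mathcal A\subset\mathcal P$, define the minimax testing risk
$$\mathcal R(\mathcal A)=\inf_{\Psi}\Big\{\sup_{Q\in\mathcal P_0^\varepsilon}E_Q\Psi+\sup_{Q\in\mathcal A^\varepsilon}E_Q(1-\Psi)\Big\},$$
where the infimum is over all randomized tests.

**Theorem 3.4.** *Let $K\ge K_q$, a constant depending only on $q$.*

1. *Suppose that $s\ge3$, $\eta\vee\varepsilon\le1/2$ and $p-p_0\ge s^2p^\nu$ for some $\nu>0$. For each $\alpha\in(0,1)$ there is $c=c(\alpha,\nu)>0$ with $\mathcal R(\mathcal P_1(c\rho))\ge1-\alpha$.*
2. *If $q\ge4$, $p_0\to\infty$, $\ell=o(n)$ and $\delta\in(0,1)$, then $\mathcal R(\mathcal P_1^*(2-\delta))\to1$.*

*Both statements remain true if only Huber contamination is allowed.*

Thus $\rho$ is the minimax separation rate. In the setting of part 1, with $\eta+\varepsilon\le c_0$, the rate $\sqrt{\ell/n}$ is attainable if and only if
$$\varepsilon\lesssim(\ell/n)^{\frac q{2q-2}}\qquad\text{and}\qquad s\log p\lesssim\begin{cases}\sqrt{n\ell},&q\ge4,\\[2pt] n^{\frac{2q-4}{3q-4}}\,\ell^{\frac q{3q-4}},&2<q<4.\end{cases}$$
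Case 2 of Theorem 3.2 covers every sparsity of smaller order than this threshold.

## 4 Discussions

We have determined the joint cost of sparsity, heavy-tailed predictors and contamination for group testing in the SIM, and attained it with a statistic that keeps the Gumbel calibration. The work is theoretical. We report no simulations, and the constants in Algorithm 1 are not optimized.

Several limitations remain. The algorithm needs $q$ and upper bounds for $s$, $\varepsilon$ and $K$. The contaminating law is arbitrary, but it may not depend on the realized sample. The exact Gumbel limit requires $\varepsilon^{1-1/q}$ to be smaller, by a factor $\ell$, than Theorem 3.3 does. We do not know whether the minimax rate is attainable in polynomial time outside the range of Remark 2.1.

Like [23], we use the linearity condition and guarantee no power when $\beta_h=0$. Our least favourable laws for the last two terms of $\rho$ have rapidly oscillating links. Model (1.1) allows these, but smooth or monotone links may permit faster rates.

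## A Appendix

### A.1 Technical conventions

In the upper bounds, $C$ and $c$ denote positive constants depending only on $q,K,\tau$. Both choices of $(a,d)$ satisfy
$$a\le d\le Ca^{1-2/q},\qquad \eta\le a^2\le2(\eta+\varepsilon),\qquad ad+a^{\min(2,q-1)}\le CR. \tag{A.1}$$
For (2.2), the last bound follows from $\sqrt\eta\,(\eta+\varepsilon)^{1-2/q}\le(\eta+\varepsilon)^{3/2-2/q}$ and
$$(q-1)/2\ge3/2-2/q\ge1-1/q.$$
Since $T\le C\log(1/a)$, we can make $T^3d$ and $T^3\eta$ as small as needed by decreasing $c_0$. In particular $n_i\ge n/(16\tau i^2)$ for $i\le T$.

Let $\mathcal E$ be the event that every robust average in Algorithm 1 satisfies (2.1). Each function $f$ depends only on earlier batches, so
$$\Pr(\mathcal E^c)\le3p\sum_{i\ge1}p^{-6i}\le1/p.$$
Let $b^*=c^*\beta(\hat h)$ be given by Proposition 2.1. That proposition and the Dvoretzky–Kiefer–Wolfowitz inequality give, with probability at least $1-2e^{-2x^2}$,
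$$\|b^*-c^*\beta_h\|_2\le2K\|\hat F-F\|_\infty\le2K(\varepsilon+x/\sqrt{n_1}). \tag{A.2}$$
Uniform limits are proved along an arbitrary sequence of pairs $(P,Q)$.

### A.2 Proofs of theorems

**The proof of Proposition 2.1.** For a unit vector $v$ and $\|b\|_2\le2K$, the inequalities of Hölder and Markov give
$$0\le v^\top\{\Sigma-H(b)\}v\le E\big[(v^\top X)^21\{|X^\top b|>\tau\}\big]\le K^2(2K^2/\tau)^{q-2}\le\omega\,v^\top\Sigma v.$$
This is part 1. The variable $X^\top\beta(h)$ is an $L_2$ projection of $h(Y)$, which gives the norm bound in part 2.

If $\beta=0$, then $\beta(h)=0$ and the remaining claims are trivial. Otherwise scale $\beta$ so that $U=X^\top\beta$ has variance one. Assumption 2.1 gives $E(X\mid U,Y)=\Sigma\beta U$. Hence $E\{Xf(U,Y)\}=\Sigma\beta\,E\{Uf(U,Y)\}$ for bounded $f$. In particular $\beta(h)=\kappa\beta$ with $\kappa=E\{Uh(Y)\}$.

For part 3 it remains to solve $E\{U\phi(c\kappa U)\}=\kappa$. The left side equals $\kappa\,c\int_0^1\beta^\top H(uc\kappa\beta)\beta\,du$. By part 1, the factor multiplying $\kappa$ is at most 1 at $c=1$ and at least 1 at $c=(1-\omega)^{-1}$. It is continuous in $c$, so a solution exists. ∎

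**The proof of Theorem 3.1.** Use the decomposition in Lemma A.4. We have $L^{1-q}\le\sqrt{\ell/n}+\varepsilon^{1-1/q}$, so both bias terms are at most $C\rho$. Also $L\sqrt{\ell/n}\le1$. Part 3 of the lemma and a union bound give $\max_j|S_j|\le C_\alpha\sqrt\ell$ with conditional probability at least $1-\alpha/2$. Finally apply (A.2) with $2e^{-2x^2}=\alpha/2$. ∎

**The proof of Theorem 3.2.** The conditions on $\ell$ and $\varepsilon$ give
$$\sqrt{n\ell}\,L^{1-q}\to0,\qquad L\ell^{3/2}/\sqrt n\to0.$$
Multiplying these gives $L^{2-q}=o(\ell^{-2})$.

Condition on training data in $\mathcal E$ and apply Lemma A.4. If $S_j$ and $S_l$ have correlation exceeding $\ell^{-2}$ in absolute value, then $|V_{jl}|\ge c\ell^{-2}$. Since $\|V\|_{\rm op}\le C$, each $j$ has at most $C\ell^4$ such $l$. Thus Lemma A.5 applies to $(S_j)_{j\in\mathcal G}$.

Under the null, $b^*_{\mathcal G}=0$. Uniformly in $j$, therefore,
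$$\widetilde T_j=\{1+o_p(1/\ell)\}\big\{S_j+\sqrt N\mu_j/v_j+o(\ell^{-1/2})\big\}.$$
Let $x=(2\log p_0-\log\log p_0+t)^{1/2}$.

In case 1, $\sqrt n\|\mu\|_\infty=o(\ell^{-1/2})$. Outside an event of vanishing probability, $\{\max_j|\widetilde T_j|\le x\}$ lies between the two events $\{\max_j|S_j|\le x\pm o(\ell^{-1/2})\}$. By Lemma A.5 both probabilities have the required limit.

In case 2, let $J=\{j:\sqrt n|\mu_j|>1/\ell\}$. The Euclidean bound on $\mu$ and (A.1) give
$$|J|\le Cn(\eta+\varepsilon)\ell^2\le C\sqrt n\,\ell^{5/2}\le p_0^{1-\nu'}$$
for some fixed $\nu'\in(0,1)$ and all large $n$. By part 3 of Lemma A.4, $\max_{j\in J}|S_j|\le\sqrt{(2-\nu')\ell}$ with probability tending to one. Moreover $\sqrt n\|\mu\|_\infty=o(\sqrt\ell)$. With probability tending to one, neither $|S_j|$ nor $|\widetilde T_j|$ then reaches $x-1$ on $J$. Outside $J$, the comparison of case 1 applies. ∎

**The proof of Theorem 3.3.** Now $R+L^{1-q}=o(\sqrt{\ell/n})$ and $L\sqrt{\ell/n}\to0$. Lemma A.4 gives, uniformly in $j$,
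$$\widetilde T_j=\{1+o_p(1)\}\big\{\sqrt Nb_j^*/v_j+S_j+o(\sqrt\ell)\big\}.$$
Under the null, $b_j^*=0$. The tail bound in that lemma gives $\max_jS_j^2\le(2+\delta/4)\ell$ with probability tending to one. This proves part 1.

Under an alternative, take an index $j$ attaining the maximum in its definition. Then $S_j=O_p(1)$, and (A.2) with $c^*\ge1$ gives
$$|\widetilde T_j|\ge\{1-o_p(1)\}\sqrt{(1-1/\tau)n}\;|\beta_{hj}|/v_j-o_p(\sqrt\ell). \tag{A.3}$$
Since $v_j\le C$, part 2 follows.

For part 3, note that $|\hat h-\phi(u)|\le|\hat h-u|$ for every $u$. Hence
$$v_j\le\big\|(\hat m_j^\top X)\{\hat h(Y)-X^\top\hat b\}\big\|_{L_2}+K\|\hat m_j\|_2/\tau+o(1).$$
Lemma A.3 and (A.2) give $\|\hat F-F\|_\infty=o_p(1)$ and
$$\|\hat m_j-\Sigma^{-1}e_j\|_2\le8K^6(\tau^{-1}+\omega)+o(1),\qquad\|\hat b-\beta_h\|_2\le K\omega+o_p(1).$$
Since $q\ge4$, the Cauchy–Schwarz inequality yields $v_j\le\sigma_j+C_K(\tau^{-1}+\omega)+o_p(1)$, where $C_K$ depends only on $K$. As $\omega\to0$ when $\tau\to\infty$, (A.3) proves part 3 for all sufficiently large $\tau$. ∎

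**The proof of Theorem 3.4.** Suppose that a mixture of null sample laws and a mixture of alternative sample laws are within $\alpha$ in total variation. Then the risk is at least $1-\alpha$. We construct such mixtures for each of the three terms of $\rho$, and part 1 follows by using the largest term. New symbols in this proof are local to it.

*Step 1: the term $\sqrt{\ell/n}$, and part 2.* This is the usual argument for sparse means. Let $X$ have independent random signs as coordinates. Under the null, let $Y$ be uniform on $[0,1]$ and independent of $X$. Under alternative $j\in\mathcal G$, give $Y$ the conditional density $1+tX_j(2y-1)$, where $0<t\le1$. These laws lie in $\mathcal P$. Under alternative $j$ we have $\Sigma=I$, $\beta_{hj}=t/6$ and $\sigma_j^2\le1/12$.

Let $\mathcal L_j$ be the likelihood ratios of the sample, and $\bar{\mathcal L}$ their average. Under the null and given the responses, the $\mathcal L_j$ are independent with mean one. Hence
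$$E(\bar{\mathcal L}-1)^2=\{(1+t^2/3)^n-1\}/p_0.$$
Take $t^2=3c\ell/n$ with $c$ small. By convexity the right side is at most $\{(2p_0)^c-1\}/p_0\le2c$, as required.

For part 2 take $t^2=3(2-\delta)\log p_0/n$, so that the alternatives lie in $\mathcal P_1^*(2-\delta)$. The inequality of [21] states that $E|\sum_jW_j|^r\le2\sum_jE|W_j|^r$ for independent centred variables and $1\le r\le2$. Applied conditionally on the responses, it gives
$$E|\bar{\mathcal L}-1|^r\le4p_0^{1-r}E\mathcal L_j^r=4p_0^{1-r}\big[1+r(r-1)t^2\{1+o(1)\}/6\big]^n.$$
This tends to zero when $r>1$ and $r(1-\delta/2)<1$.

*Step 2: the term $\varepsilon^{1-1/q}$.* Assume $\varepsilon>0$, and number the coordinates so that $1\notin\mathcal G$ and $2\in\mathcal G$. In Steps 2 and 3, $Y$ is a random sign. The variables $\xi_1,\xi_2$ and all unspecified coordinates of $X$ are standard normal, and all of these are independent. For such a response, $\beta_h=\Sigma^{-1}E(XY)/4$.

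Let $t=\varepsilon^{1-1/q}$, and define $P_1$ by $X_1=Y+\xi_1-t\xi_2$ and $X_2=\xi_2$. This law lies in $\mathcal P$, with $\beta=e_1+te_2$ and index $Y+\xi_1$. It has $\beta_h=\beta/8$ and
$$E(X_2\mid X_1,Y)=-t(X_1-Y)/(1+t^2).$$
Define $Q$ by adding $t(X_1-Y)/\{\varepsilon(1+t^2)\}$ to $X_2$ on an independent event of probability $\varepsilon$. Then $Q$ is a Huber contamination of $P_1$, and $E_Q(X\mid X_1,Y)=e_1X_1$.

The added term has bounded $q$th moment, because $\varepsilon(t/\varepsilon)^q=1$. The covariance under $Q$ is at least $(1-\varepsilon)I/2$. For large $K_q$, Lemma A.6 therefore applies to $Q$ with index vector $e_1$. It shows that $Q^n$ is arbitrarily close to a mixture of uncontaminated null laws.

*Step 3: the term $\eta^\gamma$.* As in [5], we hide a sparse direction among the nuisance coordinates. Here it is hidden mainly in rare observations of large norm.

Let $Z$ collect the $p_1=p-p_0-1$ coordinates outside $\mathcal G\cup\{1\}$. Independently of the variables above, let $W\sim N(0,I_{p_1})$. Let $\varrho$ be independent of everything else and equal to $\eta^{-1/q}$ with probability $\eta$, and to 1 otherwise. Then $1\le E\varrho^2\le E\varrho^q\le2$.

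Fix a small $c\le1/8$ and put $b=c\sqrt\eta$. Let $u_\varrho=b$ if $\varrho=1$, and $u_\varrho=c$ otherwise. Define
$$t=b\,\frac{E(\varrho^2u_\varrho)}{E\varrho^2},\qquad A_\varrho=\big\{1-b^2\varrho^2-\varrho^2(t-bu_\varrho)^2\big\}^{1/2},\qquad \bar A=EA_\varrho,$$
$$\lambda_\varrho=\frac{A_\varrho-1}{b\varrho},\qquad w=\frac{1-\bar A}{b\bar A}.$$
We have $b\varrho\le c$ and $|t-bu_\varrho|\le b$. Therefore
$$0\le1-A_\varrho\le2b^2\varrho^2,\qquad|\lambda_\varrho|\le2b\varrho,\qquad0\le w\le5b,\qquad t\ge\frac{c^2}4\big(\eta+\eta^{3/2-2/q}\big). \tag{A.4}$$

Let $v$ be a unit vector with equal positive entries on $s-2$ of the coordinates of $Z$, and zeros elsewhere. Define $P_v$ by
$$X_1=Y+\xi_1,\qquad X_2=\varrho\xi_2,\qquad Z=\varrho(W+\Gamma v),\qquad\Gamma=wY/\varrho+\lambda_\varrho\xi_1-u_\varrho\xi_2.$$
Define $P_0$ in the same way with $\Gamma=0$. By (A.4), all these laws have directional $q$th moments bounded in terms of $q$. The event $\{\varrho=1\}$ alone contributes at least $I/8$ to each covariance. For large $K_q$ they satisfy Assumption 2.2 with $K/2$, and $P_0\in\mathcal P_0$.

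We next verify the conditional mean condition of Lemma A.6 for $P_v$. Put $\beta=e_1+te_2+bv$, $U=X^\top\beta$ and $m=e_1+wv$. Write $X=Ym+\Xi$. Given $(Y,\varrho)$, the vector $\Xi$ is centred Gaussian, and
$$\beta^\top\Xi=A_\varrho\xi_1+\varrho(t-bu_\varrho)\xi_2+b\varrho\,v^\top W$$
has variance one. Hence $(U,Y)$ is independent of $\varrho$.

Let $\bar\Sigma=E\,\Xi\Xi^\top$. By the choice of $t$, the vector $\bar\Sigma\beta$ lies in the span of $e_1$ and $v$. Its first coordinate is $\bar A$, and $\beta^\top\bar\Sigma\beta=1$. It follows that $\bar\Sigma\beta=\bar Am$. Also $\beta^\top m=1/\bar A$. Averaging the Gaussian regression formula over $\varrho$ gives
$$E(X\mid U,Y)=Ym+\bar\Sigma\beta\,(U-Y/\bar A)=\bar Am\,U.$$
Moreover $\Sigma\beta=(\bar A+1/\bar A)m$ and $E(XY)=m$. Thus $\beta_h=\beta/\{4(\bar A+1/\bar A)\}$, and
$$\beta_{h2}\ge t/9\ge c^2\eta^\gamma/36.$$
By Lemma A.6, $P_v^n$ is arbitrarily close to a mixture of sample laws from $\mathcal P_1(c^2\eta^\gamma/40)$.

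It remains to compare $P_0^n$ with the average of $P_v^n$ over a uniformly chosen support. Revealing $\varrho$ can only increase the distance. The inner product under $P_0$ of the likelihood ratios of one observation is then
$$E\exp(\Gamma^2v^\top v')\le1+v^\top v'\,E(e^{\Gamma^2}-1),$$
by convexity. Given $(Y,\varrho)$, the variable $\Gamma$ is Gaussian. Its absolute mean and standard deviation are at most $5b$ when $\varrho=1$, and at most $5c$ otherwise. For small $c$ this gives $E(e^{\Gamma^2}-1)\le C'c^2\eta$, with $C'$ absolute.

Let $O$ be the size of the overlap of two independent supports. Then $v^\top v'=O/(s-2)\le3O/s$. By Theorem 4 of [9], the moment generating function of $O$ is at most that of the binomial law with $s-2$ trials and the same mean. The second moment of the mixture likelihood ratio is therefore at most
$$E\,p^{3C'c^2O}\le\exp\Big\{\frac{(s-2)^2}{p_1}\big(p^{3C'c^2}-1\big)\Big\}\le\exp(3C'c^2/\nu),$$
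provided $3C'c^2\le\nu$. The last step uses $(s-2)^2/p_1\le p^{-\nu}$ and convexity of the exponential. The bound tends to one as $c\to0$, which completes the proof. ∎

### A.3 Some technical lemmas

**Lemma A.1.** *Let $\|W\|_{L_r(P)}\le1$ with $r>1$. Take $m$ independent observations from $Q$. For $x>0$ put $u=x/m$ and $A=(u+\varepsilon)^{-1/r}$. With probability at least $1-2e^{-x}$, the empirical mean of $[W]_A$ is within $\sqrt{2u}+7(u+\varepsilon)^{1-1/r}$ of $E_PW$.*

*Proof.* The bias is at most $A^{1-r}+2\varepsilon A\le3A^{1-r}$. Also $E_Q[W]_A^2\le1+2A^{2-r}$. Bernstein's inequality bounds the deviation by
$$\sqrt{2u(1+2A^{2-r})}+2uA\le\sqrt{2u}+4A^{1-r}.\qquad∎$$

**Lemma A.2.** *Let $\eta+\varepsilon\le c_0$ and $i\le T$. There are estimators satisfying (2.1):*

1. *with $(a,d)$ as in (2.2), in general;*
2. *with $(a,d)$ as in (2.2) and in polynomial time, if $\varepsilon\le\log p/n$;*
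3. *with $a=d=\sqrt\eta+\sqrt\varepsilon$ and in polynomial time, if $q\ge8$ and $\varepsilon\le\sqrt{\log p/n}$.*

*Proof.* Scale so that $\bar f=1$. For a unit vector $v$, the variable $v^\top Xf$ has $L_r$ norm at most $K$. Here $r=q$ in the first case of (2.1), and $r=q/2$ in the second.

*Part 1.* We combine directional estimates, as in [15]. Take a $1/2$-net of the unit sphere on each set of $\min(2k,p)$ coordinates. The union $\mathcal N$ has at most $(5p)^{2k}$ points, and $\|z\|_{(2k)}\le2\max_{v\in\mathcal N}|v^\top z|$. For each $v\in\mathcal N$, compute the estimate $z_v$ of $E(v^\top Xf)$ from Lemma A.1 with $x=Cis\log p$. Then $u\le Ci^3\eta\le1$. Output a minimizer of $\max_{v\in\mathcal N}|v^\top z-z_v|$. Its error is at most four times the largest directional error, and a union bound gives (2.1).

*Part 2.* Take $x=Ci\log p$ and $u=x/n_i$, so that $\varepsilon\le u$ and $ku\le Ci^3\eta$. Apply Lemma A.1 to each coordinate with $r=2$. The error in $\|\cdot\|_{(2k)}$ is at most $Ci^3\sqrt\eta$ times the bound used for $\max_l\|X_lf\|_{L_2}$. This suffices if $f$ is bounded or $q\ge4$.

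If $q<4$, first replace $f$ by $[f]_A$ with $A=\eta^{-1/q}$. By Hölder's inequality, the mean changes by at most $K\eta^{1-2/q}$ in Euclidean norm, and
$$E(X_l^2[f]_A^2)\le A^{4-q}E(X_l^2|f|^{q-2})\le K^2A^{4-q}.$$
Since $\sqrt\eta\,A^{2-q/2}=\eta^{1-2/q}$, (2.1) follows.

*Part 3.* We use the semidefinite relaxation of [2]. Keep $u$ as in part 2, so that now $\varepsilon\le\sqrt u$. The vector $Xf/K$ has fourth moment at most one in every direction. Clip its coordinates at $u^{-1/4}$ and call the resulting observations $W_l$.

Couple these with observations $W_l^\circ$ obtained in the same way from $P$. Clipping changes each entry of the first and second moments by at most $2\sqrt u$. By Bernstein's inequality, the following hold together with probability at least $1-p^{-6i}$:

- the two samples differ in at most $\varepsilon'n_i$ places, where $\varepsilon'=2(\varepsilon+u)$;
- the empirical first and second moments of the $W_l^\circ$ are entrywise within $C\sqrt u$ of those of $Xf/K$.

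Let $\mathcal Z=\{Z\succeq0:\operatorname{tr}Z\le1,\ \sum_{j,j'}|Z_{jj'}|\le2k\}$ and $\sigma^2=1+2Ck\sqrt u$. Choose weights $w_l\in[0,1]$ with
$$\sum_l(1-w_l)\le\varepsilon'n_i,\qquad\sup_{Z\in\mathcal Z}n_i^{-1}\sum_lw_lW_l^\top ZW_l\le\sigma^2.$$
This is a semidefinite program. The unweighted $W_l^\circ$ satisfy the second constraint, so the indicator of the unchanged observations is feasible. Output $Kn_i^{-1}\sum_lw_lW_l$.

The difference between $n_i^{-1}\sum_lw_lW_l$ and $n_i^{-1}\sum_lW_l^\circ$ consists of two weighted sums, each of total weight at most $2\varepsilon'$. If $v$ is a $2k$-sparse unit vector, then $vv^\top\in\mathcal Z$. By Cauchy–Schwarz, each sum has projection at most $\sigma\sqrt{2\varepsilon'}$ on $v$. The total error is at most
$$C(\sqrt{ku}+\sigma\sqrt{\varepsilon'})\le C(\sqrt{ku}+\sqrt\varepsilon).\qquad∎$$

**Lemma A.3.** *On $\mathcal E$,*
$$\|\hat b-b^*\|_2\le Ca,\qquad\|\hat D\|_{\rm op}\le C,\qquad\|I_{\mathcal G}-H\hat D\|_{(2k)}\le Cd.$$
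*If also $\max_{j\in\mathcal G}\|\Sigma^{-1}e_j\|_0\le s+1$, then*
$$\max_{j\in\mathcal G}\|\hat m_j-\Sigma^{-1}e_j\|_2\le8K^6(\tau^{-1}+\omega)+Cd.$$

*Proof.* Let $x$ have support $S$ with $|S|\le s+1$. We first show that
$$\|\mathcal H_kz-x\|_2\le\{1+1/(4K^4)\}\|z-x\|_{(2k)}. \tag{A.5}$$
This is trivial for $k\ge p$. Otherwise let $J$ be the retained set. We have $z=z-x$ on $J\setminus S$, so every discarded entry of $z$ has size at most $\|z-x\|_{(2k)}/\sqrt{k-s-1}$. Now (A.5) follows from $\mathcal H_kz-x=(z-x)_{J\cup S}-z_{S\setminus J}$ and the choice of $k$.

We have $\|b^*\|_2\le K$. If $\|b-b^*\|_2\le K$, the expectation estimated in Step 2 equals $\bar H(b^*-b)$, where $\bar H$ averages $H(\cdot)$ over the segment from $b$ to $b^*$. Proposition 2.1 gives $\|I-K^{-2}\bar H\|_{\rm op}\le1-1/(2K^4)$. By (A.5), the next iterate has error at most
$$\theta\|b-b^*\|_2+Ci^3a.$$
Since $T^3a$ is small, the errors stay below $K$. The final error is at most $K\theta^T+Ca\sum_i\theta^{i-1}i^3\le Ca$.

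When the columns $\Sigma^{-1}e_j$ are sparse, the same argument applies to Step 3, with $\Sigma$, $d$ and radius $K^2$. It gives $\|x_j-\Sigma^{-1}e_j\|_2\le Cd$. The matrix $\Sigma^{-1}I_{\mathcal G}$ is feasible in the definition of $D_0$, so the columns of $D_0$ obey a bound of the same form.

The analysis of Step 4 uses no sparsity. On $\mathcal E$, the matrix $A_i$ is feasible in the definition of $B_i$. Hence
$$\|B_i\|_*\le\|A_i\|_*\le\theta^{i-1}\|A_1\|_*,\qquad\|A_1\|_*\le\|A_1\|_{\rm op}\le2K^4.$$
It follows that $\|\hat D-D_0\|_*\le4K^2\|A_1\|_*$, which bounds $\|\hat D\|_{\rm op}$. It also follows that $\|A_i-B_i\|_{(2k)}\le2r_i\le Ci^3\theta^id$. Since $K^{-2}HB_i=B_i-A_{i+1}$,
$$I_{\mathcal G}-H\hat D=A_{T+1}+\sum_{i=1}^T(A_i-B_i).$$
This has norm $\|\cdot\|_{(2k)}$ at most $Cd$.

In the sparse case, column $j$ of $A_1$ is within $Cd$ of $(\Sigma-H)\Sigma^{-1}e_j$, whose norm is at most $K^4\omega$. Thus $\|A_1\|_*\le2K^4(\tau^{-1}+\omega)+Cd$, and the last claim follows. ∎

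**Lemma A.4.** *Condition on training data in $\mathcal E$. Let $v_j^2=\mathrm{Var}_Q[\psi_j]_L$ and $S_j=\sqrt N(\bar\psi_j-E_Q[\psi_j]_L)/v_j$. Then*
$$\tilde\beta_j=b_j^*+\mu_j+\mu_j'+v_jS_j/\sqrt N$$
*for nonrandom vectors $\mu,\mu'$, and the following hold.*

1. *$\|\mu\|_\infty\le CR$, $\|\mu\|_2\le Ca$ and $\|\mu'\|_\infty\le CL^{1-q}$.*
2. *The matrix $V=\mathrm{Cov}_P(\psi)$ has $\|V\|_{\rm op}\le C$ and is entrywise within $CL^{2-q}$ of $\mathrm{Cov}_Q([\psi]_L)$. Moreover $c\le v_j\le C$, and $|\mathrm{Corr}(S_j,S_l)|\le1-c$ for $j\ne l$.*
3. *$\Pr(|S_j|>x)\le2\exp\{-x^2/(2+CLx/\sqrt n)\}$ for $x>0$, and $\max_j|\hat\sigma_j/v_j-1|=O_p(L\sqrt{\ell/n})$.*

*Proof.* Put $\mu_j=\hat b_j+E\psi_j-b_j^*$ and $\mu_j'=E_Q[\psi_j]_L-E\psi_j$. Since $\|\psi_j\|_{L_q}\le C$ and $\varepsilon\le L^{-q}$, we get $|\mu_j'|\le CL^{1-q}$.

Let $\Delta=b^*-\hat b$, which is $2k$-sparse. Proposition 2.1 gives
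$$\mu=\hat D^\top E\big[X\{\phi(X^\top b^*)-\phi(X^\top\hat b)\}\big]-\Delta_{\mathcal G}.$$
The function $\phi$ is 1-Lipschitz, so $\|\mu\|_2\le C\|\Delta\|_2\le Ca$. With $r=\min(2,q-1)$,
$$|\phi(u+w)-\phi(u)-\phi'(u)w|\le\min(|w|,w^2)\le|w|^r.$$
Hölder's inequality, Lemma A.3 and (A.1) now give
$$|\mu_j|\le|(H\hat m_j-e_j)^\top\Delta|+E\big(|\hat m_j^\top X|\,|X^\top\Delta|^r\big)\le C(ad+a^r)\le CR.$$

For part 2, clipping changes $E\psi_j\psi_l$ by at most $CL^{2-q}$, by Hölder's inequality. Passing to $Q$ adds at most $2\varepsilon L^2\le2L^{2-q}$. The means change by at most $CL^{1-q}$. This proves the entrywise bound.

The residual in $\psi_j$ is bounded and $\zeta$ is independent of $(X,Y)$. Hence
$$\tau^{-2}\hat D^\top\Sigma\hat D\preceq V\preceq C\hat D^\top\Sigma\hat D.$$
If $z$ has at most two nonzero entries, Lemma A.3 gives $K^2\|\hat Dz\|_2\ge\|H\hat Dz\|_{(2k)}\ge(1-Cd)\|z\|_2$. Thus all principal submatrices of $V$ of order at most two have eigenvalues in $[c,C]$. For small $c_0$ the same holds for $\mathrm{Cov}_Q([\psi]_L)$, which proves part 2.

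Part 3 follows from Bernstein's inequality and a union bound. For the variance estimate, use that $[\psi_j]_L^2$ is bounded by $L^2$ and has variance at most $CL^2$, and that $L\sqrt{\ell/n}\le1$. ∎

**Lemma A.5.** *Let $S=N^{-1/2}\sum_{i=1}^N\xi_i$, where the $\xi_i\in\mathbb R^{p_0}$ are i.i.d. and centred, with unit variances and $\|\xi_i\|_\infty\le B$. Suppose that $p_0\to\infty$ and $B\ell^{3/2}/\sqrt N\to0$. Suppose that all off-diagonal correlations are at most a fixed $r<1$ in absolute value, and that at most $C\ell^4$ in each row exceed $\ell^{-2}$ in absolute value. If $x>0$ and $x^2=2\log p_0-\log\log p_0+t+o(1)$, then*
$$\Pr(\|S\|_\infty\le x)\to e^{-\lambda},\qquad\lambda=\pi^{-1/2}e^{-t/2}.$$

*Proof.* We use the inclusion–exclusion method of [6]. It suffices to show, for each fixed $m$, that
$$\sum_{|J|=m}\Pr\big(\min_{j\in J}|S_j|>x\big)\to\lambda^m/m!. \tag{A.6}$$

Theorem 1.1 of [24] gives the following. Let $W$ be a sum of independent centred vectors in $\mathbb R^m$, each of norm at most $B'$, and let $Z$ be centred Gaussian with the same covariance. For a Borel set $A$ with $y$-neighbourhood $A^y$,
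$$\Pr(W\in A)\le\Pr(Z\in A^y)+C_m\exp\{-y/(C_mB')\},$$
and the same holds with $W$ and $Z$ exchanged.

Choose $y$ with $y\sqrt\ell\to0$ and $y\sqrt N/(B\ell)\to\infty$. The error term is then $o(p_0^{-m})$, and $x\pm y$ satisfy the hypothesis on $x$. It therefore suffices to prove (A.6) for Gaussian $S$. In that case $p_0\Pr(|S_j|>x)\to\lambda$.

Join two indices if their correlation exceeds $\ell^{-2}$ in absolute value. Consider a set of at most $m$ indices spanning at most one edge. Setting the correlations of its non-edges to zero changes its covariance by a factor $1+O(\ell^{-2})$ in the positive semidefinite order. Comparing Gaussian densities, the original exceedance probability lies, up to factors $1+o(1)$, between the new probabilities at levels $x\{1\pm O(\ell^{-2})\}$.

All but a vanishing fraction of the sets $J$ span no edge. These contribute $\lambda^m/m!+o(1)$ to (A.6).

There are $O(p_0^{m'}\ell^{4m})$ sets $J$ with $m'<m$ connected components. From such a set, keep two adjacent indices in one component and one index in each of the others. A Gaussian pair with correlation at most $r$ in absolute value satisfies
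$$\Pr(|S_j|\wedge|S_l|>x)\le4e^{-x^2/(1+r)}.$$
Each such $J$ therefore has probability at most $p_0^{-(m'-1)-2/(1+r)+o(1)}$. Their total contribution tends to zero. ∎

The last lemma converts a conditional mean restriction into an exact SIM. Hiding a variable in the fine structure of another is the idea behind the hardness theorem of [17]. The construction here also preserves the linearity condition.

**Lemma A.6.** *Let $P$ be a law with $Y\in\{-1,1\}$ that is invariant under $(X,Y)\mapsto(-X,-Y)$ and satisfies Assumption 2.2 with $K/2$. Let $\|\beta\|_0\le s$. Suppose that $U=X^\top\beta$ has a continuous distribution and that $E(X\mid U,Y)=wU$ for a fixed vector $w$. Then for every $y>0$ there is a prior on laws $P'\in\mathcal P$ such that:*

- *each $P'$ has index vector $\beta$ and $\|\beta_h(P')-\beta_h(P)\|_2\le y$;*
- *the mixture of the laws $(P')^n$ is within $y$ of $P^n$ in total variation.*

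*Proof.* Divide the range of $|U|$ into intervals $I_1,\dots,I_J$ of equal probability. Independently for each $l$, draw a sign $z_l$ from the law of $Y\operatorname{sign}(U)$ given $|U|\in I_l$. Put
$$P_z=\frac1J\sum_{l=1}^JP\big(\,\cdot\mid |U|\in I_l,\ Y\operatorname{sign}(U)=z_l\big).$$
Under $P_z$ the response is a function of $U$, so (1.1) holds. The density $dP_z/dP$ is an even function of $(U,Y)$. Hence $P_z$ is symmetric and has the same conditional law of $X$ given $(U,Y)$ as $P$. In particular $X$ is centred under $P_z$, and $E_{P_z}(X\mid U)=wU$.

Let $J\to\infty$ with $n$ and $p$ fixed. The prior mean of $P_z$ is $P$. For bounded $f$, the variable $E_{P_z}f$ has variance at most $\|f\|_\infty^2/J$. By truncation, $E_{P_z}f\to E_Pf$ in probability for every $P$-integrable $f$.

Thus the covariance matrix and $\beta_h$ converge. The moments $E_{P_z}|v^\top X|^q$ converge uniformly over unit vectors $v$, by a finite net and the bound
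$$\big||v^\top X|^q-|v'^\top X|^q\big|\le q\|v-v'\|_2\|X\|_2^q.$$
With prior probability tending to one, $P_z$ therefore lies in $\mathcal P$ and has the required $\beta_h$.

Under both $P^n$ and the mixture, the interval labels of the observations are independent and uniform. When the labels are distinct, the signs $z_l$ involved are independent, and the two conditional laws of the sample coincide. The distance is therefore at most $n^2/J$. Conditioning the prior on the event of the previous paragraph adds $o(1)$. ∎
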